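\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Flows of homeomorphisms for fully coupled FBSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the forward component of a well-posed fully coupled FBSDE, as a function of its initial value, is a homeomorphism of $\R^n$, $n\geq2$. The coefficients are random and Lipschitz, the Brownian motion is one-dimensional, and the terminal time is arbitrary. Let $k$ be the Lipschitz constant of the diffusion coefficient in $Z$, multiplied by the Lipschitz constant of the decoupling field. For a scalar backward equation, we prove that the answer is positive if $k<1/n$, and that the inverse maps are then locally H\"older continuous of every order below $1-nk$. Neither number can be increased. In particular, for each $k\in(1/n,1)$ we construct an equation whose continuous flow almost surely collapses a segment to a point. For a backward equation of any dimension, we prove that $k\leq1/(3n+1)$ is sufficient.
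\end{abstract}

\section{Introduction}

An SDE with Lipschitz coefficients generates a flow of homeomorphisms, see Kunita \cite{Ku}. The classical proof combines positive and negative moments, of high order, of the distance between two solutions. Li and Scheutzow \cite{LS} and Scheutzow and Schulze \cite{SS} studied what remains of the flow without a global Lipschitz condition. Qiao and Zhang \cite{QZ} proved a homeomorphism property for one-dimensional backward SDEs.

Fully coupled forward-backward SDEs (FBSDEs) have been solved by contraction \cite{An}, by continuation \cite{HP}, and by decoupling fields \cite{MPY,MWZZ}. Weak differentiability in the initial value was studied by Fromm and Imkeller \cite{FI} and, for a constant diffusion coefficient, by Luo, Menoukeu-Pamen and Tangpi \cite{LMT}. Yong \cite{Yo} developed an $L^p$ theory on short intervals. Meng and Yang \cite{MY} observed that conditional $L^2$ estimates imply the pathwise inequality
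\begin{equation}\label{path}
|Y^x_t-Y^{x'}_t|\leq\Lambda|X^x_t-X^{x'}_t|,
\end{equation}
and used it to obtain $L^p$ estimates on any interval, see also Zhou \cite{Zh}. These results require the Lipschitz constant $L_\sigma$ of the diffusion coefficient in $Z$ to be small, depending on $p$.

Inequality \eqref{path} shows that the backward components agree whenever the forward components meet. This leads to our question: \emph{can two forward trajectories meet at all?} The $L^p$ estimates bound their distance only from above. When $\sigma$ depends on $Z$, the classical SDE theory does not apply either, because \eqref{path} gives no pointwise control of $Z^x-Z^{x'}$. We know of no earlier answer in this setting.

Put $k=L_\sigma\Lambda$, let $n\geq2$ and $m$ be the dimensions of $X$ and $Y$, and let the Brownian motion be one-dimensional, as in \cite{MY}. Under Assumptions $(\mathbf{H2.1})$--$(\mathbf{H2.3})$ below, we prove the following.

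i). If $m=1$ and $k<1/n$, then almost surely all the maps $x\mapsto X_t^x$ are homeomorphisms of $\R^n$. Their inverses are locally H\"older continuous of every order below $1-nk$.

ii). For each $k\in(1/n,1)$, there is an equation with $m=1$ whose flow is continuous and almost surely not injective. The exponent $1-nk$ in i) cannot be increased either.

iii). For $m=1$ and short intervals, $L_\sigma L_\Phi<1/n$ is sufficient, where $L_\Phi$ is the Lipschitz constant of the terminal function. The condition $L_\sigma L_\Phi\leq1/n$ is not.

iv). For any $m$, two prescribed trajectories almost surely never meet if $k<1$, and the flow consists of homeomorphisms if $k\leq1/(3n+1)$.

The classical two-point argument gives only iv). To reach $1/n$, we estimate $\det\nabla X\,\|(\nabla X)^{-1}\|^s$ for $n<s<1/k$ and apply Ball's invertibility theorem from nonlinear elasticity \cite{Ba}. The estimate uses Burkholder's method of special functions \cite{Bu,Os}, which is also known to be connected with the distortion of planar maps \cite{AIPS}. The main new ingredient is the function in Lemma \ref{lem-V}, which measures the inverse derivative by a Lorentzian norm. The counterexample places zigzag martingales of Burkholder's type on a Galton--Watson tree of balls.

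Section \ref{sec2} contains the assumptions and the homeomorphism theorem. Section \ref{sec3} constructs colliding trajectories. Section \ref{sec4} treats vector-valued backward equations, and Section \ref{sec5} concludes.

\section{Main results}\label{sec2}

Let $B$ be a one-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$, and let $n\geq2$, $m\geq1$. For $t_0\in[0,T]$ and $\xi\in L^2(\mathcal F_{t_0};\R^n)$, consider
\begin{equation}\label{fbsde}
\left\{\begin{aligned}
\dd X_t&=b(t,\Theta_t)\,\dd t+\sigma(t,\Theta_t)\,\dd B_t,& X_{t_0}&=\xi,\\
\dd Y_t&=-f(t,\Theta_t)\,\dd t+Z_t\,\dd B_t,& Y_T&=\Phi(X_T),
\end{aligned}\right.
\end{equation}
where $\Theta=(X,Y,Z)$ takes values in $\R^n\times\R^m\times\R^m$. The coefficients $b,\sigma,f$ are progressively measurable and $\Phi$ is $\mathcal F_T$-measurable. An $L^2$-solution is an adapted solution with $\E[\sup_t(|X_t|^2+|Y_t|^2)+\int|Z_t|^2\dd t]<\infty$. We use three assumptions.
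\begin{description}
\item[$(\mathbf{H2.1})$] $\E|\Phi(0)|^2<\infty$, and $(|b|+|\sigma|+|f|)(t,x,y,z)\leq L(1+|x|+|y|+|z|)$.
\item[$(\mathbf{H2.2})$] $b$ and $f$ are $K$-Lipschitz in each of $x,y,z$, the function $\Phi$ is $L_\Phi$-Lipschitz, and
\[
|\sigma(t,x,y,z)-\sigma(t,x',y',z')|\leq K(|x-x'|+|y-y'|)+L_\sigma|z-z'|.
\]
\item[$(\mathbf{H2.3})$] For every $(t_0,\xi)$ there is a unique $L^2$-solution $\Theta^{t_0,\xi}$, and for a constant $\Lambda$ independent of $t_0,\xi,\xi'$,
\[
|Y^{t_0,\xi}_{t_0}-Y^{t_0,\xi'}_{t_0}|\leq\Lambda|\xi-\xi'|\quad\text{a.s.}
\]
\end{description}
All these constants are taken positive, and $k=L_\sigma\Lambda$. The conditional $L^2$ estimates assumed in \cite[Theorem 2.1]{MY}, with constant $C_1$, give the inequality in $(\mathbf{H2.3})$ with $\Lambda=\sqrt{C_1}$.

Write $\Theta^x=\Theta^{0,x}$. Under $(\mathbf{H2.3})$, the decoupling field $u(t,x)=Y_t^{t,x}$ has, for each $t$, a version which is $\Lambda$-Lipschitz in $x$, and $Y_t^{t,\xi}=u(t,\xi)$. By uniqueness, $Y_t^x=u(t,X_t^x)$, so \eqref{path} holds.

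We say that \eqref{fbsde} \emph{generates a flow of homeomorphisms} if $X_t^x$ has a version continuous in $(t,x)$ such that, almost surely, $x\mapsto X_t^x$ is a homeomorphism of $\R^n$ onto itself for all $t\in[0,T]$. We denote open balls by $\BB(x,R)$ and the operator norm by $\|\cdot\|$. For a matrix $A$ with $\det A>0$, put
\[
\J_s(A)=\det A\,\|A^{-1}\|^s.
\]

We begin with three preliminary results.

\begin{lemma}\label{lem-local}
Let $(\mathbf{H2.1})$, $(\mathbf{H2.2})$ hold and $L_\Phi<\lambda<1/L_\sigma$. There is $\delta>0$, depending only on $(K,L_\sigma,L_\Phi,\lambda)$, such that the following hold when $T-t_0\leq\delta$.

(i). FBSDE \eqref{fbsde} has a unique $L^2$-solution. If $\Theta'$ is the solution for other data $(\xi',b',\sigma')$ satisfying the same assumptions, then
\[
\E\sup_t|X_t-X_t'|^2\leq C\,\E\Big[|\xi-\xi'|^2+\int_{t_0}^T(|b-b'|^2+|\sigma-\sigma'|^2)(t,\Theta'_t)\,\dd t\Big].
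\]

(ii). Two solutions with the same coefficients satisfy $|Y_t-Y'_t|\leq\lambda|X_t-X'_t|$.
\end{lemma}

\begin{proof}
Part (i) is classical. It is the case $p=2$ of \cite[Theorem 2.3]{Yo} and \cite[Lemmas 4.3 and 4.4]{Zh}. Part (ii) is also known, compare \cite{FI}, and has a short proof.

Let hats denote differences, and put $N_t=\theta(t)|\hat X_t|^2-|\hat Y_t|^2$ for a smooth function $0\leq\theta\leq\lambda^2$. Since $\lambda L_\sigma<1$, Young's inequality bounds the drift of $N$ by $\theta'|\hat X|^2+c(|\hat X|^2+|\hat Y|^2)$, where $c=c(K,L_\sigma,\lambda)$. Take $\theta(t)=L_\Phi^2+c(1+\lambda^2)(T-t)$, which is at most $\lambda^2$ for small $\delta$. Then the drift is at most $-cN$. Thus $e^{ct}N_t$ is a supermartingale with nonnegative terminal value, and $N\geq0$.
\end{proof}

\begin{lemma}[Ball {\cite[Theorems 1 and 2]{Ba}}]\label{lem-ball}
Let $O\subset\R^n$ be an open ball and $p,s>n$. Let $F\in W^{1,p}(O;\R^n)$ be continuous on $\overline O$ and equal to the identity on $\partial O$. Suppose that $\det\nabla F>0$ a.e.\ and $\int_O\J_s(\nabla F)\,\dd x<\infty$. Then $F$ is a homeomorphism of $O$ onto itself, $F^{-1}\in W^{1,s}(O;\R^n)$, and for open $D\subset O$,
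\[
\int_{F(D)}\|\nabla(F^{-1})\|^s\,\dd y=\int_D\J_s(\nabla F)\,\dd x.
\]
\end{lemma}

We will estimate both differences and derivatives of solutions. Given constants $K_0$ and $\lambda$, call a triple $(\hat X,\hat Y,\hat Z)$ \emph{admissible} on $[t_0,t_1]\subset[0,T]$ if $\dd\hat X=\hat b\,\dd t+\hat\sigma\,\dd B$ and $\dd\hat Y=-\hat f\,\dd t+\hat Z\,\dd B$, where
\begin{equation}\label{adm}
|\hat Y|\leq\lambda|\hat X|,\qquad|\hat b|+|\hat f|\leq K_0(|\hat X|+|\hat Z|),\qquad|\hat\sigma|\leq K_0|\hat X|+L_\sigma|\hat Z|.
\end{equation}
We can then write $\hat\sigma=\hat\sigma_1+\hat\sigma_2$ with $|\hat\sigma_1|\leq L_\sigma|\hat Z|$ and $|\hat\sigma_2|\leq K_0|\hat X|$. In estimates for admissible triples, $C$ depends only on $K_0,\lambda,L_\sigma,T$, the dimensions and the exponents.

\begin{lemma}\label{lem-p}
If $p\geq2$ and $(p-1)\lambda L_\sigma<1$, then every admissible triple satisfies
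\[
\E\Big[\sup_t|\hat X_t|^p+\Big(\int_{t_0}^{t_1}|\hat Z_t|^2\dd t\Big)^{p/2}\Big]\leq C\,\E|\hat X_{t_0}|^p.
\]
\end{lemma}

\begin{proof}
We use Burkholder's inequality \cite{Bu,Wa}: for $p\geq2$ and vector-valued integrands with $|H|\leq|H'|$, one has $\|\int H\,\dd B\|_p\leq(p-1)\|\int H'\,\dd B\|_p$ whenever the second integral is an $L^p$-martingale.

Assume $\hat X_{t_0}\in L^p$. Stopping preserves admissibility, so by Fatou's lemma we may assume that all norms below are finite. On an interval $[t,t+h]$ with $h\leq1$, let $a=\sup_{t'}\|\hat X_{t'}\|_p$ and $a'=\|\int_t^{t+h}\hat Z\,\dd B\|_p$. The two equations, \eqref{adm}, and the Burkholder--Davis--Gundy (BDG) and Doob inequalities give
\begin{align*}
a&\leq\|\hat X_t\|_p+(p-1)L_\sigma a'+C\sqrt h\,(a+a'),\\
a'&\leq\lambda\|\hat X_t\|_p+\lambda a+C\sqrt h\,(a+a').
\end{align*}
As $(p-1)\lambda L_\sigma<1$, we get $a+a'\leq C\|\hat X_t\|_p$ for small $h$. We iterate over finitely many intervals and apply the BDG inequality once more.
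\end{proof}

\subsection{Estimates of the inverse derivative}

The following example explains the constant $1/n$. It is also the building block of Section \ref{sec3}.

\begin{example}\label{ex}
Let $0<k<1$ and $q>1/k-1$. We show that there are arbitrarily small $r>0$ with the following property. On any time interval $I$ there is a square integrable process $\zeta$, adapted to the increments of $B$ on $I$, such that
\[
\mu=1+k\int_I|\zeta|\,\dd B,\qquad\nu=\int_I\zeta\,\dd B
\]
have a joint law independent of $I$, and
\begin{equation}\label{game}
r\leq\mu\leq\frac1{1-k},\qquad|\nu|\leq\mu,\qquad\alpha:=\PP(\mu=r,\ \nu=0)\geq r^q.
\end{equation}

Choose $\beta$ with $1/(kq)<\beta<1/(1-k)$. Then choose $0<\delta<\min\{\beta,1\}/2$ so small that
\[
\beta\leq1+k\beta-2k\delta,\qquad\frac{\beta-\delta}{\beta+\delta}\geq(1-2k\delta)^q.
\]
Let $\xi_1\in\{-\delta,\beta\}$ and $\xi_2\in\{-\delta,\beta-\delta\}$ be independent and centered. A round starts from a point $(a,0)$ with $a>0$. We add $a\xi_1(k,1)$ and then, if $\xi_1=-\delta$, we add $a\xi_2(k,-1)$. The possible outcomes are
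\[
a(1+k\beta,\ \beta),\qquad a(1+k\beta-2k\delta,\ -\beta),\qquad a(1-2k\delta,\ 0),
\]
and the last has probability $(\beta-\delta)/(\beta+\delta)$. Start from $(1,0)$ and play $l$ independent rounds, stopping as soon as one of the first two outcomes occurs. The final point $(\mu,\nu)$ satisfies \eqref{game} with $r=(1-2k\delta)^l$.

To obtain $\zeta$, divide $I$ into $2l$ intervals, and realize each two-valued variable as a nondecreasing function of the Brownian increment on its own interval. It is then the stochastic integral of a positive process, namely a multiple of a Gaussian density. Let $\zeta$ be this process multiplied by $a$ in the first half of a round, by $-a$ in the second half, and by $0$ after stopping.
\end{example}

Thus a slab can be made thinner by a factor $r$ with probability about $r^{1/k-1}$. The thinner slab contains about $r^{1-n}$ small copies of the original one, and the attempt can be repeated in each of them. The product of these two numbers is large when $k>1/n$.

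To show that no other mechanism produces collisions for $k<1/n$ and $m=1$, we construct two special functions. Fix $0<\kappa<1$. For vectors $x,y$ of arbitrary dimensions with $|y|<|x|$, put
\[
w(r)=\frac{1-r}{(1-\kappa r)^{1/\kappa}},\qquad U(x,y)=\frac{|x|-|y|}{(|x|-\kappa|y|)^{1/\kappa}}=|x|^{1-1/\kappa}\,w\Big(\frac{|y|}{|x|}\Big).
\]
Since $w'(0)=0$, the function $U$ is $C^2$. It is a version of Burkholder's function with negative degree of homogeneity, and we treat it by the integration method, see \cite{Os}.

\begin{lemma}\label{lem-U}
The second derivative of $U$ in a direction $(x',y')$ with $|x'|\leq\kappa|y'|$ is nonpositive.
\end{lemma}

\begin{proof}
By continuity we may assume $y\neq0$. Put $\Delta=|x|-\kappa|y|$ and
\[
g_\tau=(\tau-|x|)^2-\kappa^2|y|^2=(\tau-\Delta)(\tau-\Delta-2\kappa|y|).
\]
With $q=1/\kappa-1$ and $c=2/(q(q+1)(q+2))$, direct integration gives
\[
\int_\Delta^\infty g_\tau\,\tau^{-q-3}\,\dd\tau=c\,\Delta^{-q-1}(\Delta-q\kappa|y|)=cU.
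\]
Let dots denote derivatives in the given direction. Since $g_\tau$ vanishes at $\tau=\Delta$,
\[
c\,\ddot U=\int_\Delta^\infty\ddot g_\tau\,\tau^{-q-3}\,\dd\tau-2\kappa|y|\,\dot\Delta^2\Delta^{-q-3}.
\]
The convexity of $|x|$ gives $\ddot g_\tau\leq2|x'|^2-2\kappa^2|y'|^2\leq0$.
\end{proof}

Next, let $0<s<1/\kappa$. For $\eta,P\in\R^n$ with $\eta\neq0$ and $|P|<1$, define
\begin{equation}\label{defV}
\begin{gathered}
\mathcal N(\eta,P)=\big((1-\kappa^2|P|^2)|\eta|^2+\kappa^2\langle\eta,P\rangle^2\big)^{1/2},\\
W=\mathcal N^{1/\kappa}\,w(|P|),\qquad V=W^{s\kappa}\,(1-|P|^2)^{1-s\kappa}.
\end{gathered}
\end{equation}
The function $V(\eta,P)$ is positive, $C^2$, and homogeneous of degree $s$ in $\eta$.

\begin{lemma}\label{lem-V}
If $\theta\in\R$ satisfies $|\theta|\leq\kappa|\eta-\theta P|$, then for every $\Gamma\in\R^n$,
\[
\frac{\dd^2}{\dd\tau^2}\Big|_{\tau=0}V(\eta+\tau\theta\Gamma,P+\tau\Gamma)\leq-2(1-s\kappa)\,|\Gamma|^2\,V(\eta,P).
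\]
\end{lemma}

\begin{proof}
Put $\eta_0=\eta-\theta P$. This vector is nonzero, since otherwise $\theta=0$ and $\eta=0$. By homogeneity we may assume $|\eta_0|=1$, so that $|\theta|\leq\kappa$. We first show that $Q\mapsto W(\eta_0+\theta Q,Q)$ is concave on the unit ball.

By the formula in \eqref{defV}, $\phi(Q)=\mathcal N(\eta_0+\theta Q,Q)$ is defined and positive on the larger ball $|Q|<1/\kappa$. Write $Q=Q_1\eta_0+Q'$ with $Q'\perp\eta_0$. Then
\[
\phi(Q)^2=(1+\theta Q_1)^2-(\kappa^2-\theta^2)|Q'|^2,\qquad1+\theta Q_1>0.
\]
The Lorentzian norm $\sqrt{a^2-|v|^2}$ is concave on the cone $a>|v|$. Hence $\phi$ is concave, and it is the infimum of its tangent affine functions. Each of them is positive on the ball of radius $1/\kappa$, and is therefore a positive multiple of a function
\[
\ell(Q)=1+\langle v,Q\rangle,\qquad|v|\leq\kappa.
\]

For such $v$, Lemma \ref{lem-U} shows that $h(y)=U(1-\langle v,y\rangle,y)$ is concave on the convex set $\{|y|<1-\langle v,y\rangle\}$. The perspective $(Q,\ell)\mapsto\ell h(Q/\ell)$ of a concave function is concave. Thus
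\[
\ell(Q)\,h\big(Q/\ell(Q)\big)=\ell(Q)^{1/\kappa}\,w(|Q|)
\]
is concave for $|Q|<1$. Consequently $\phi(Q)^{1/\kappa}w(|Q|)$ is an infimum of concave functions, and is concave as claimed.

Finally, for positive $C^2$ functions $g_1,g_2$ of one variable and $0<\vartheta<1$,
\begin{equation}\label{mean}
\frac{(g_1^\vartheta g_2^{1-\vartheta})''}{g_1^\vartheta g_2^{1-\vartheta}}=\vartheta\frac{g_1''}{g_1}+(1-\vartheta)\frac{g_2''}{g_2}-\vartheta(1-\vartheta)\Big(\frac{g_1'}{g_1}-\frac{g_2'}{g_2}\Big)^2.
\end{equation}
We apply this along $Q=P+\tau\Gamma$, with $g_1=W$, $g_2=1-|Q|^2$ and $\vartheta=s\kappa$.
\end{proof}

\begin{lemma}\label{lem-J}
Let $m=1$ and $n<s<1/(\lambda L_\sigma)$. Let $A$ be an $n\times n$ matrix process and $G,H$ be $\R^n$-valued processes, such that $(Av,\langle G,v\rangle,\langle H,v\rangle)$ is admissible on $[t_0,t_1]$ for every $v\in\R^n$. Suppose that $\det A_{t_0}>0$ and $\E\J_s(A_{t_0})<\infty$. Then almost surely $\det A_t>0$ for all $t$, and
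\[
\E\J_s(A_{t_1})+\sup_{R>0}R\,\PP\Big(\sup_t\J_s(A_t)\geq R\Big)\leq C\,\E\J_s(A_{t_0}).
\]
\end{lemma}

\begin{proof}
Choose $\kappa$ with $\lambda L_\sigma<\kappa<1/s$, and multiply $G$ and $H$ by $L_\sigma/\kappa$. Then \eqref{adm} holds with a new $K_0$, with $\kappa$ in place of $L_\sigma$, and with $\rho=\lambda L_\sigma/\kappa<1$ in place of $\lambda$. By linearity and density, it holds for all $v$ outside one null set.

Until the first zero of $\det A$, put $P=A^{-\top}G$ and $\Xi=A^{-\top}H$. Then $|P|\leq\rho$ and
\[
\dd A=(\Upsilon\,\dd t+S\,\dd B)A,\qquad\dd G=A^\top(\upsilon\,\dd t+\Xi\,\dd B),
\]
where $\|\Upsilon\|+|\upsilon|\leq C(1+|\Xi|)$ and $|Sv|\leq K_0|v|+\kappa|\langle\Xi,v\rangle|$ for all $v$. It follows that there is $a\in\R^n$ with
\begin{equation}\label{rankone}
|a|\leq\kappa,\qquad\|S-a\Xi^\top\|\leq2K_0.
\end{equation}
Indeed, if $\Xi=0$, take $a=0$. Otherwise, let $|\Xi|a$ be the projection of $S\Xi/|\Xi|$ onto the closed ball of radius $\kappa|\Xi|$ about the origin. Then $S-a\Xi^\top$ has norm at most $K_0$ both on $\R\Xi$ and on $\Xi^\perp$.

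For $v\neq0$, define
\[
\V_v(A,G)=\det A\;V(A^{-\top}v,A^{-\top}G).
\]
With $\eta=A^{-\top}v$, we have $\V_v(MA,A^\top g)=\det A\;\V_\eta(M,g)$ for $(M,g)$ near $(I,P)$. By It\^o's formula, the drift of $\V_v(A,G)$ therefore equals
\[
\det A\,\Big(D\V_\eta(I,P)[\Upsilon,\upsilon]+\tfrac12D^2\V_\eta(I,P)[S,\Xi]\Big),
\]
where the brackets give the direction of differentiation. By homogeneity and the compactness of $\{|\eta|=1,\ |P|\leq\rho\}$, the first two derivatives of $\V_\eta$ at $(I,P)$ are bounded by $CV(\eta,P)$. Using \eqref{rankone}, we see that the drift is at most
\begin{equation}\label{drift}
\det A\,\Big(C(1+|\Xi|)V(\eta,P)+\tfrac12D^2\V_\eta(I,P)[a\Xi^\top,\Xi]\Big).
\end{equation}

To compute the last term, put
\[
c=\langle a,\Xi\rangle,\quad\tilde\tau=\frac{\tau}{1+c\tau},\quad\Gamma=(1-\langle a,P\rangle)\Xi,\quad\theta=-\frac{\langle a,\eta\rangle}{1-\langle a,P\rangle}.
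\]
Since $\det(I+\tau a\Xi^\top)=1+c\tau$ and $(I+\tau a\Xi^\top)^{-\top}=I-\tilde\tau\,\Xi a^\top$, we get
\[
\V_\eta(I+\tau a\Xi^\top,P+\tau\Xi)=(1+c\tau)\,\varphi(\tilde\tau),\qquad\varphi(\tau)=V(\eta+\tau\theta\Gamma,P+\tau\Gamma).
\]
The second derivative of $(1+c\tau)\varphi(\tilde\tau)$ at $\tau=0$ is $\varphi''(0)$. Moreover $\theta=-\langle a,\eta-\theta P\rangle$, so Lemma \ref{lem-V} applies and gives
\[
\varphi''(0)\leq-2(1-s\kappa)(1-\kappa)^2\,|\Xi|^2\,V(\eta,P).
\]
This absorbs the term linear in $|\Xi|$ in \eqref{drift}. Hence the drift of $\V_v(A,G)$ is at most $C\V_v(A,G)$.

The sum of $\V_v(A,G)$ over an orthonormal basis is bounded above and below by constant multiples of $\J_s(A)$. Let $\tau_R$ be the first time at which $\J_s(A_t)\geq R$. Since $\J_s(A)\geq\|A^{-1}\|^{s-n}$, this time precedes any zero of $\det A$. A nonnegative local supermartingale is a supermartingale, so
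\[
\E\J_s(A_{\tau_R\wedge t_1})\leq C\,\E\J_s(A_{t_0}).
\]
This bounds $R\,\PP(\tau_R\leq t_1)$. Letting $R\to\infty$, we see that $\det A$ has no zero, and Fatou's lemma gives the remaining bound.
\end{proof}

\subsection{The homeomorphism property}

\begin{theorem}\label{the-main}
Let Assumptions $(\mathbf{H2.1})$--$(\mathbf{H2.3})$ hold with $m=1$ and $k=L_\sigma\Lambda<1/n$. Then FBSDE \eqref{fbsde} generates a flow of homeomorphisms. For every $s\in(n,1/k)$ there is $C=C(n,s,L,K,L_\sigma,\Lambda,T)$ such that, for all $R>0$,
\begin{equation}\label{inverse}
\E M_R\leq CR^n,\qquad M_R:=\sup_{0\leq t\leq T}\ \sup_{\substack{x,x'\in\BB(0,R)\\x\neq x'}}\frac{|x-x'|^s}{|X_t^x-X_t^{x'}|^{s-n}}.
\end{equation}
In particular, the inverse maps are almost surely locally H\"older continuous of every order less than $1-nk$.
\end{theorem}

\begin{proof}
Fix $s'\in(s,1/k)$ and $\lambda>\Lambda$ with $s'\lambda L_\sigma<1$. Then Lemma \ref{lem-p} applies with $p=2$ and with $p=n+1$.

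\emph{Step 1: truncation.} For an integer $N\geq1$, let $\Pi_N$ be the projection onto $[-N,N]$, and put
\[
b^N(t,x,y,z)=\min\{1,(2-|x|/N)^+\}\;b(t,x,\Pi_Ny,\Pi_Nz).
\]
Define $\sigma^N$ in the same way. These coefficients satisfy $(\mathbf{H2.1})$ and $(\mathbf{H2.2})$, with $K+5L$ in place of $K$ and with the same $L_\sigma$. Choose a partition $0=t_0<\dots<t_l=T$, independent of $N$, so fine that Lemma \ref{lem-local} applies on each piece for $\Lambda$-Lipschitz terminal functions.

Start from $X_0^{N,x}=x$. On each $[t_{i-1},t_i]$ in turn, solve the FBSDE with coefficients $(b^N,\sigma^N,f)$, initial value $X^{N,x}_{t_{i-1}}$ and terminal function $u(t_i,\cdot)$. The resulting process $X^{N,x}$ is continuous, although the backward component may jump at the partition points. If $|x|>2N$, then $X^{N,x}\equiv x$.

On each piece, $\Theta^x$ solves the untruncated equation with the same terminal function. Lemma \ref{lem-local}(i), dominated convergence and induction on $i$ give
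\begin{equation}\label{conv}
\lim_{N\to\infty}\E\sup_t|X_t^{N,x}-X_t^x|^2=0.
\end{equation}
By Lemma \ref{lem-local}(ii), $\Theta^{N,x}-\Theta^{N,x'}$ is admissible on each piece, with constants independent of $N$. Lemma \ref{lem-p} then gives
\[
\E\sup_t|X_t^{N,x}-X_t^{N,x'}|^{n+1}\leq C|x-x'|^{n+1},
\]
and by \eqref{path} the same holds for $X$. By Kolmogorov's criterion, $X^N$ and $X$ have versions continuous in $(t,x)$, which we use from now on.

\emph{Step 2: derivatives.} Fix $N$. To each $x$, assign the processes $b^N,\sigma^N,f,Z$ along $\Theta^{N,x}$, together with the initial value of the backward component on each piece. By Lemma \ref{lem-p} with $p=2$, this is a Lipschitz map from $\R^n$ into a product of $L^2$ spaces. By Rademacher's theorem for Hilbert-valued maps, it is differentiable a.e., and its derivative is also its distributional derivative.

On each piece, $X^{N,x}$ and $Y^{N,x}$ are obtained from $x$ and these data by linear maps which are bounded for the norm $(\E\sup_t|\cdot|^2)^{1/2}$. So they have derivatives $A^x$ and $G^x$ in this norm for a.e.\ $x$, with $A^x_0=I$. Let $H^x$ be the derivative of $Z^{N,x}$. We choose versions jointly measurable in $(x,\omega)$.

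The difference quotients in any direction are admissible, and \eqref{adm} passes to the limit along a subsequence. Hence $(A^x,G^x,H^x)$ satisfies the admissibility hypothesis of Lemma \ref{lem-J} on each piece. Applying Lemmas \ref{lem-p} and \ref{lem-J} piece by piece, we obtain
\[
\E\sup_t\|A_t^x\|^{n+1}\leq C,\qquad\det A_t^x>0,\qquad\PP\Big(\sup_t\J_{s'}(A_t^x)\geq R\Big)\leq\frac CR.
\]
Thus $\sup_t\J_{s'}(A_t^x)$ has bounded moments of every order less than $1$, and $\sup_t\det A_t^x$ has a bounded moment of order $(n+1)/n>1$. Since $\J_s(A)=\J_{s'}(A)^{s/s'}(\det A)^{1-s/s'}$, H\"older's inequality yields
\begin{equation}\label{supJ}
\E\sup_t\J_s(A_t^x)\leq C\quad\text{for a.e. }x,
\end{equation}
with $C$ independent of $x$ and $N$.

\emph{Step 3: the truncated flows are homeomorphisms.} Test the distributional derivative against a countable dense family of test functions. This shows that almost surely, for all $t$, the map $F:x\mapsto X_t^{N,x}$ has weak derivative $A_t^x$. By Step 2 and Fubini's theorem, almost surely all these maps satisfy the hypotheses of Lemma \ref{lem-ball} on $\BB(0,3N)$. They equal the identity for $|x|>2N$, so they are homeomorphisms of $\R^n$ with inverses in $W^{1,s}_{\rm loc}$.

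Let $x\neq x'$ lie in $\BB(0,R)$, and put $D=\BB(x,|x-x'|)\subset\BB(0,3R)$. Let $d$ be the distance from $F(x)$ to $F(\partial D)$, so that $d\leq|F(x)-F(x')|$. The ball $\BB(F(x),d)$ is contained in $F(D)$, and one of its boundary points has its preimage on $\partial D$. Morrey's inequality for $F^{-1}$ on this ball gives
\begin{align*}
|x-x'|^s&\leq Cd^{s-n}\int_{F(D)}\|\nabla(F^{-1})\|^s\,\dd y\\
&\leq C|F(x)-F(x')|^{s-n}\int_{\BB(0,3R)}\sup_t\J_s(A_t^z)\,\dd z.
\end{align*}
By \eqref{supJ}, estimate \eqref{inverse} holds for $X^N$, uniformly in $N$.

\emph{Step 4: passage to the limit.} By \eqref{conv}, along a subsequence, $X^{N,x}\to X^x$ uniformly in $t$ for all rational $x$, almost surely. With the convention $1/0=\infty$, continuity allows us to take the supremum defining $M_R$ over rational points. Fatou's lemma now proves \eqref{inverse}. In particular, all the maps $x\mapsto X_t^x$ are injective.

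By the Borel--Cantelli lemma, $M_{2^j}\leq j^22^{jn}$ for all large $j$. For such $j$ and $2^{j-1}\leq|x|<2^j$,
\[
\inf_t|X_t^x-X_t^0|^{s-n}\geq2^{-s}j^{-2}\,2^{j(s-n)}.
\]
Hence the maps are proper, and their images are closed. By invariance of domain they are also open maps, so they are homeomorphisms onto $\R^n$. By \eqref{inverse}, their inverses are locally H\"older continuous of order $1-n/s$. Letting $s\uparrow1/k$ completes the proof.
\end{proof}

\begin{remark}
The essential use of $m=1$, and of the one-dimensional Brownian motion, is in \eqref{rankone}: the unbounded part of the noise in the variational equation has rank one.
\end{remark}

On short intervals, the hypothesis can be read directly from the coefficients.

\begin{corollary}\label{cor-short}
Let $(\mathbf{H2.1})$, $(\mathbf{H2.2})$ hold with $m=1$ and $L_\sigma L_\Phi<1/n$. There is $\delta=\delta(n,K,L_\sigma,L_\Phi)>0$ such that FBSDE \eqref{fbsde} generates a flow of homeomorphisms whenever $T\leq\delta$.
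\end{corollary}

\begin{proof}
Choose $\lambda\in(L_\Phi,1/(nL_\sigma))$. Lemma \ref{lem-local} gives $(\mathbf{H2.3})$ with $\Lambda=\lambda$, and Theorem \ref{the-main} applies.
\end{proof}

\section{A special FBSDE with colliding trajectories}\label{sec3}

Let $m=1$, $0<k<1$, and let $e_1$ be the first coordinate vector of $\R^n$. Consider
\begin{equation}\label{special}
\dd X_t=k|Z_t|\,e_1\,\dd B_t,\qquad\dd Y_t=Z_t\,\dd B_t,\qquad Y_T=\Phi(X_T),
\end{equation}
where the random function $\Phi$ is bounded and $1$-Lipschitz.

This equation is well posed for every $T$. Indeed, the map which sends $Z$ to the integrand in the martingale representation of $\Phi(\xi+ke_1\int_{t_0}^T|Z|\,\dd B)$ is a contraction in $L^2$ with constant $k$. For two solutions, $|\hat X|^2-|\hat Y|^2$ is a supermartingale with nonnegative terminal value, so $|\hat Y|\leq|\hat X|$. Hence $(\mathbf{H2.1})$--$(\mathbf{H2.3})$ hold with $L_\sigma=k$ and $\Lambda=1$.

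\begin{theorem}\label{the-counter}
Let $T>0$. In each of the following cases there is an $\mathcal F_T$-measurable $1$-Lipschitz function $\Phi$, vanishing outside the unit ball, such that $X_t^x$ in \eqref{special} has a version continuous in $(t,x)$ with the stated property.

(i). If $1/n<k<1$, then almost surely $x\mapsto X_T^x$ is constant on some segment of positive length.

(ii). If $0<k\leq1/n$ and $\gamma>1-nk$ is given, then almost surely
\[
\sup_{x\neq x'\in\BB(0,1)}\frac{|x-x'|}{|X_T^x-X_T^{x'}|^\gamma}=\infty.
\]
\end{theorem}

\begin{proof}
Let $q>1/k-1$, $r\leq1/8$ and $\alpha$ be as in Example \ref{ex}. We choose $q$ and $r$ in Step 5. Write $x=(x_1,\bar x)\in\R\times\R^{n-1}$.

\emph{Step 1: one ball.} Put $\varepsilon=(1-k)/4$ and
\[
\psi(x)=\min\{x_1^+,\ \varepsilon(1-|x|)^+\},\qquad F(x)=x+(\mu-1)\psi(x)e_1,
\]
where $(\mu,\nu)$ satisfies the first two conditions in \eqref{game}. Almost everywhere, either $\nabla\psi=e_1$ or $|\nabla\psi|\leq\varepsilon$. Accordingly, $1+(\mu-1)\partial_1\psi$ either equals $\mu$ or is at least $3/4$. So $F$ is a bi-Lipschitz homeomorphism of $\R^n$. It is the identity outside the unit ball, and hence preserves that ball.

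The function $g=\nu\,\psi\circ F^{-1}$ vanishes outside the unit ball. It is $1$-Lipschitz, because in both cases
\[
|\nabla g\circ F|=\frac{|\nu|\,|\nabla\psi|}{1+(\mu-1)\partial_1\psi}\leq1.
\]
Moreover,
\begin{equation}\label{slab}
F(x)=(\mu x_1,\bar x)\quad\text{on the slab }\{0\leq x_1\leq\varepsilon/2,\ |\bar x|\leq1/4\}.
\end{equation}
For a ball $\BB(c,\rho)$, we use $\rho\,\psi((x-c)/\rho)$ in place of $\psi$, and the correspondingly rescaled slab.

\emph{Step 2: a forest of balls.} The children of $\BB(c,\rho)$ are the balls
\[
\BB\big(c+\rho(0,z),\,r\rho\big),\qquad z\in3r\mathbb Z^{n-1},\quad|z|\leq1/8.
\]
They are disjoint and lie in $\BB(c,\rho/4)$. Their number $N$ satisfies $N\geq c_nr^{1-n}$.

Choose disjoint balls $D_j\subset\BB(0,1)$ of radius $j^{-2}/4$, $j\geq1$. In $D_j$, take a maximal family of disjoint balls of radius $r^j$, and call them roots. For large $j$, their number $N_j$ is at least $c_n'(j^{-2}r^{-j})^n$.

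Among the roots and their descendants, there are finitely many balls of each radius. List them all by nonincreasing radius as $O_1,O_2,\dots$. Two of them are disjoint unless one descends from the other.

Give $O_i$ the time interval $I_i=[T_{i-1},T_i]$, where $T_i=(1-2^{-i})T$. On $I_i$, take $\zeta$ and $(\mu_i,\nu_i)$ from Example \ref{ex}. These pairs are independent and identically distributed. Let $\psi_i,F_i,g_i$ be the functions of Step 1 for $O_i$. Call $O_i$ \emph{successful} if $(\mu_i,\nu_i)=(r,0)$, and \emph{active} if all its strict ancestors are successful. Whether $O_i$ is active is known at time $T_{i-1}$.

\emph{Step 3: the solution and the terminal function.} Start from $X_0^x=x$ and $Y_0^x=0$. On each $I_i$ in turn, set
\[
Z_t^x=\mathbf 1_{\{O_i\text{ is active}\}}\;\psi_i(X^x_{T_{i-1}})\,\zeta_t,
\]
and define $X^x,Y^x$ by the first two equations in \eqref{special}. If $O_i$ is active, then, since $\psi_i\geq0$,
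\[
X^x_{T_i}=F_i(X^x_{T_{i-1}}),\qquad Y^x_{T_i}-Y^x_{T_{i-1}}=g_i(X^x_{T_i}).
\]

At most one ball of radius $r^j$ moves a given trajectory. The martingales in Example \ref{ex} are bounded, so this ball changes $(X^x,Y^x)$ by at most $Cr^j$ throughout its interval. Thus $X$ and $Y$ extend to functions continuous on $[0,T]\times\R^n$. Also, $Y^x$ is a bounded martingale, so $Z^x$ is square integrable.

Let $\mathcal I$ be the set of $i$ such that $O_i$ is active and not successful, and define
\[
\Phi=\sum_{i\in\mathcal I}g_i.
\]
The balls $O_i$, $i\in\mathcal I$, are disjoint. Hence the finite partial sums are $1$-Lipschitz, and so is $\Phi$.

For $i\in\mathcal I$, every later active ball is disjoint from $O_i$. After time $T_i$, therefore, points of $O_i$ do not move and no trajectory enters $O_i$. This gives $g_i(X^x_{T_i})=g_i(X_T^x)$. For successful balls, $g_i=0$. Summing the increments of $Y^x$, we obtain $Y_T^x=\Phi(X_T^x)$. So $(X^x,Y^x,Z^x)$ is the unique $L^2$-solution of \eqref{special}.

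\emph{Step 4: contraction along chains.} A chain is a sequence of successful balls, each a child of the preceding one. Suppose that a root $\BB(c,r^j)$ begins a chain of $h$ balls, and let $(c_1,\bar x)$ be the center of the last one. Consider the segment
\[
\Sigma=[c_1,\,c_1+\varepsilon r^j/2]\times\{\bar x\}.
\]
It lies in the slab of the root. By \eqref{slab}, the root shortens it by the factor $r$ and fixes its left endpoint. The image lies in the slab of the next ball of the chain, and it does not move until the time interval of that ball. By induction, the image reaches the last ball, and it remains in the closure of that ball. Hence
\begin{equation}\label{shrink}
\operatorname{diam}\{X_T^x:x\in\Sigma\}\leq2r^{j+h-1}.
\end{equation}
For an infinite chain, we take $(c_1,\bar x)$ to be the limit of the centers. The same argument then shows that $X_T$ is constant on $\Sigma$.

\emph{Step 5: existence of long chains.} Let $\pi_h$ be the probability that a given ball begins a chain of $h$ balls, with $\pi_0=1$. By independence,
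\[
\pi_{h+1}=\alpha\big(1-(1-\pi_h)^N\big)\geq\frac{\alpha N\pi_h}{1+N\pi_h}.
\]
Taking reciprocals and iterating, we get
\begin{equation}\label{gw}
\frac1{\pi_h}\leq\frac1\alpha\sum_{i=0}^h(\alpha N)^{-i},\qquad\text{where }\ \alpha N\geq c_nr^{q+1-n}.
\end{equation}

In case (i), choose $q\in(1/k-1,n-1)$, and then $r$ so small that $\alpha N>1$. By \eqref{gw}, $\inf_h\pi_h>0$. By K\"onig's lemma, this infimum is the probability that a given root begins an infinite chain. There are infinitely many roots and their trees are independent, so almost surely an infinite chain exists. Step 4 proves (i).

In case (ii), choose $\theta>0$ with $1-nk<1/(1+\theta)<\gamma$. Then $\theta(1/k-n)<n$, so there is $d>1/k-n\geq0$ with $\theta d<n$. Choose $q$ with $1/k<q+1<n+d$, and then $r$ so small that $\alpha N\geq r^d$. By \eqref{gw}, $\pi_h\geq\alpha r^{dh}/(h+1)$.

For $h=\lceil\theta j\rceil$, the product $N_j\pi_h$ grows exponentially in $j$. The probability that no root of radius $r^j$ begins a chain of $h$ balls is at most $\exp(-N_j\pi_h)$. By the Borel--Cantelli lemma, such a chain exists for all large $j$. For the endpoints $x,x'$ of its segment, \eqref{shrink} gives
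\[
\frac{|x-x'|}{|X_T^x-X_T^{x'}|^\gamma}\geq c\,r^{\,j(1-\gamma(1+\theta))}\longrightarrow\infty.
\]
This proves (ii).
\end{proof}

The strict inequality in Corollary \ref{cor-short} is also needed.

\begin{corollary}\label{cor-end}
Let $1/n\leq k<1$. For every sufficiently small $T>0$ there is a uniquely solvable FBSDE satisfying $(\mathbf{H2.1})$, $(\mathbf{H2.2})$ with $m=1$, $K=L_\Phi=1$ and $L_\sigma=k$, for which $x\mapsto X_T^x$ is almost surely continuous and not injective.
\end{corollary}

\begin{proof}
For small $T$, we have $\tilde k=ke^{T/2}\in(1/n,1)$. Let $\Phi$ and $(X,\tilde Y,\tilde Z)$ be given by Theorem \ref{the-counter}(i), for the constant $\tilde k$ and the terminal time $T/2$. On $[0,T]$, take $b=0$, $\sigma=k|z|e_1$, $f=y\mathbf 1_{\{t>T/2\}}$, and the same $\Phi$.

A solution is given by $(X,e^{T/2}\tilde Y,e^{T/2}\tilde Z)$ on $[0,T/2]$ and by $(X_{T/2},\,e^{T-t}\Phi(X_{T/2}),\,0)$ afterwards. It is unique for small $T$ by Lemma \ref{lem-local}, and $X_T=X_{T/2}$ is constant on a segment.
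\end{proof}

\section{Extensions of the main results}\label{sec4}

We now allow any $m\geq1$. Adding zero components to $Y$ shows that the examples of Section \ref{sec3} exist for every $m$. In the other direction, Lemma \ref{lem-U} supplies the negative moments needed for a two-point argument in the manner of \cite{Ku}.

\begin{theorem}\label{the-vector}
Let Assumptions $(\mathbf{H2.1})$--$(\mathbf{H2.3})$ hold with $m\geq1$ and $k<1$.

(i). For every $q\in(0,1/k-1)$ there is $C$ such that, for all $x\neq x'$ and $\epsilon>0$,
\[
\PP\Big(\inf_t|X_t^x-X_t^{x'}|\leq\epsilon|x-x'|\Big)\leq C\epsilon^q.
\]
In particular, two prescribed trajectories almost surely never meet.

(ii). If $k\leq1/(3n+1)$, then FBSDE \eqref{fbsde} generates a flow of homeomorphisms.
\end{theorem}

\begin{proof}
(i). By \eqref{path}, $\Theta^x-\Theta^{x'}$ is admissible on $[0,T]$ with $\lambda=\Lambda$. Choose $\kappa\in(k,1/(1+q))$ and rescale the backward component as in Lemma \ref{lem-J}. Then $|\hat\sigma_1|\leq\kappa|\hat Z|$ and $|\hat Y|\leq\rho|\hat X|$, with $\rho<1$.

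Choose $\vartheta\in(0,1)$ so that
\[
\tilde U(x,y)=U(x,y)^\vartheta\,(|x|^2-|y|^2)^{1-\vartheta}
\]
is homogeneous of degree $-q$. On $\{|y|\leq\rho|x|\}$, this function is comparable to $|x|^{-q}$, and its derivatives of order $i\leq2$ are $O(|x|^{-q-i})$. By Lemma \ref{lem-U} and \eqref{mean}, its second derivative at $(\hat X,\hat Y)$ in the direction $(\hat\sigma_1,\hat Z)$ is at most $-c\,\tilde U|\hat Z|^2/|\hat X|^2$. While $\hat X\neq0$, the drift of $\tilde U(\hat X,\hat Y)$ is therefore at most
\[
\tilde U\Big(C+C\frac{|\hat Z|}{|\hat X|}-\frac c2\,\frac{|\hat Z|^2}{|\hat X|^2}\Big)\leq C\tilde U.
\]
For $\epsilon<1$, stopping when $|\hat X|$ reaches $\epsilon|x-x'|$ proves the estimate. For $\epsilon\geq1$ it is trivial.

(ii). Lemma \ref{lem-p} applies with $p=3n+1$, and (i) applies with every $q\in(0,3n)$. Since $3n(1-n/p)>2n$, we can choose $q<3n$ and $0<\gamma'<\gamma<1-n/p$ with $\gamma'q>2n$.

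For $R>0$, put $X^{R,x}=R^{-1}X^{Rx}$. These fields satisfy the moment bound of Lemma \ref{lem-p} and the estimate in (i), with constants independent of $R$. By Kolmogorov's criterion, $X$ has a continuous version. Moreover, on a fixed ball, the $\gamma$-H\"older seminorm $H_R$ of $x\mapsto X^{R,x}\in C([0,T];\R^n)$ satisfies $\E H_R\leq C$.

Let $\mathcal K$ be a compact set of pairs $(x,x')$ with $x\neq x'$, and let $d_R$ be the infimum of $|X_t^{R,x}-X_t^{R,x'}|$ over $[0,T]\times\mathcal K$. For $0<h<1$, take an $h$-net of $\mathcal K$ with at most $Ch^{-2n}$ points. If $d_R\leq h^{\gamma'}$ and $H_R\leq h^{\gamma'-\gamma}$, then the trajectories of some pair in the net come within distance $3h^{\gamma'}$. Hence
\[
\PP(d_R\leq h^{\gamma'})\leq C_{\mathcal K}\big(h^{\gamma'q-2n}+h^{\gamma-\gamma'}\big).
\]

Take $R=1$, let $h\to0$, and exhaust the complement of the diagonal by compact sets. This proves injectivity for all $t$ simultaneously.

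Next, take $\mathcal K=\{1\leq|x|\leq2\}\times\{0\}$, $R=2^j$ and $h^{\gamma'}=2^{-j/2}$. By the Borel--Cantelli lemma, $\inf_t|X_t^x-X_t^0|\geq2^{j/2}$ for $2^j\leq|x|\leq2^{j+1}$ and all large $j$. Thus the maps are proper, and we conclude as in Step 4 of the proof of Theorem \ref{the-main}.
\end{proof}

\begin{remark}
Part (i) applies to the equations of Theorem \ref{the-counter}(i). In those equations, collisions occur with probability one, although no prescribed pair of trajectories collides.
\end{remark}

\section{Conclusion}\label{sec5}

For a fully coupled FBSDE with Lipschitz coefficients, well-posedness and the pathwise bound \eqref{path} do not prevent trajectories from colliding. With a scalar backward equation and a one-dimensional Brownian motion, collisions are impossible when $L_\sigma\Lambda<1/n$, and they can occur when $L_\sigma\Lambda>1/n$. Below this threshold, the critical H\"older exponent of the inverse flow is $1-nL_\sigma\Lambda$. On short intervals, the usual solvability condition $L_\sigma L_\Phi<1$ must be strengthened to exactly $L_\sigma L_\Phi<1/n$ to guarantee a flow of homeomorphisms.

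Two cases are left open. We have not decided injectivity when $L_\sigma\Lambda=1/n$, since Corollary \ref{cor-end} concerns $L_\Phi$ rather than $\Lambda$. For $m\geq2$, we have only placed the threshold between $1/(3n+1)$ and $1/n$.

\end{document}
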